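# A Distribution-Free Normal Law for Turing's Formula under Similarity and Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Turing's formula has a natural version whenever each observation covers a set of letters. This includes data in metric spaces and partially ordered sets, and documents with arbitrary internal dependence. For independent, identically distributed observations of bounded weight, we show that the suitably normalized error of the formula of any order is asymptotically a normal mixture with an observable variance. Nothing is assumed about the distribution or the covering sets. The studentized relative error is asymptotically standard normal when the variance estimate grows faster than $\log^3 n$ and satisfies an observable nondegeneracy condition. For the missing mass under a symmetric similarity relation, $\log^2 n$ suffices and is best possible. We then treat Markov chains whose stationary distribution is regularly varying with index $\alpha\in(0,1]$. A version of the formula with no tuning parameter is asymptotically normal in relative error if the return time has a moment of some order above $2/\alpha$. A moment of order $2/\alpha$ does not ensure a normal limit for the studentized error.

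AMS 2020 subject classifications: 62G20; 60F05; 62M05

Keywords: asymptotic normality; Markov chains; metric spaces; missing mass; regular variation; Turing's formula

## 1 Introduction

The missing mass of a sample is the probability that a further observation will be of a kind not yet seen. Turing's formula [10] estimates it by $N_1/n$, where $n$ is the sample size and $N_k$ is the number of letters seen exactly $k$ times. Since the missing mass is usually small, the estimate should be judged by its relative error [18], and no estimator is consistent in this sense for all distributions [16].

Grabchak and Zhang [11] showed that, for regularly varying distributions with index in $(0,1]$, the relative error multiplied by $N_1/\sqrt{N_1+2N_2}$ is asymptotically standard normal. They proved a similar result for the formulae of higher order. This normalization contains no trace of the assumptions used to derive it, which suggests that the law is far more general. That would matter in applications. The words of a document and the animals in a trap are not independent, and a genetic sequence or an image counts as seen when something close to it has been seen. We first set up a framework that includes these situations.

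Let $\mathcal A$ be a measurable space, whose points we call letters, and let $\xi_1,\dots,\xi_n$ be independent and identically distributed observations. In a jointly measurable way, each $\xi_i$ determines

- a measure $m_i$ on $\mathcal A$ with $m_i(\mathcal A)\le 1$, which records what the observation *contains*, and
- a set $C_i\subset\mathcal A$, which records what it *covers*.

We call this a *covering model*. Put $P=\mathrm E[m_1]$ and $q(a)=\Pr(a\in C_1)$. Let $y(a)=\sum_i 1_{[a\in C_i]}$, and let $y_i$ and $y_{ij}$ be the same count with observation $i$, or observations $i$ and $j$, deleted. For an integer $r\ge0$ define
$$
\pi_{r,n}=P(y=r),\qquad w_i=m_i(y_i=r),\qquad T_{r,n}=\frac1n\sum_{i=1}^n w_i .
$$
Thus $\pi_{0,n}$ is the missing mass and $T_{r,n}$ is Turing's formula of order $r$. Here are four examples.

1. *Alphabets.* Take $m_i=\delta_{X_i}$ and $C_i=\{X_i\}$. Then $T_{r,n}=(r+1)N_{r+1}/n$.
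2. *Relations.* Take $m_i=\delta_{X_i}$ and let $C_i$ be the set of letters related to $X_i$, such as a ball in a metric space or an upper set in a partial order. If the relation is symmetric, we call the model *symmetric*.
3. *Documents.* Each observation is a list of at most $\tau$ letters, with any joint distribution. Here $\tau m_i$ is its counting measure and $C_i$ is the set of its letters.
4. *Nearest neighbors.* For a loss function $\ell$ with values in $[0,1]$, let $m_i$ be the product of $\delta_{X_i}$ and Lebesgue measure on $[0,1]$, and let $C_i=\{(x,t):\ell(x,X_i)\le t\}$. Then $\pi_{0,n}$ is the mean of $\min_i\ell(X,X_i)$ over a new point $X$.

For alphabets, asymptotic normality goes back to [7], and necessary and sufficient conditions are given in [21, 4]. That theory uses the fact that the counts of different letters become independent after Poissonization. This fails in the other examples, and the general results that we know of there are error bounds. Mean squared error bounds for metric spaces, partial orders and other data-dependent sets are given in [15, 5, 8]. Relative consistency for independent features is proved in [2]. Sets of bounded size with arbitrary dependence are studied in [6], where the limit law of the error in the related unseen species problem is listed as open. For Markov chains with a finite mixing time, bounds on the additive error are given in [19, 20]. Normal approximations are available for particular geometric models, see [9, 14], and for cross-validation under stability conditions [1, 3].

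A basic obstacle to a general normal law is that the missing mass need not concentrate. One observation may cover most of what the others missed, so that $\pi_{0,n}$ and $T_{0,n}$ remain random in the limit [15, 5]. The size of their difference is then random as well.

In this paper we prove a limit theorem that holds for every sequence of covering models. For a symmetric model it has a particularly simple consequence: the normal law of [11], with the variance correction of [7], holds with $N_k$ equal to the number of connected components of size $k$ in the similarity graph of the sample. It is enough that $N_1+2N_2$ grows faster than $\log^2n$ and that $N_1/n$ stays away from 1. Dimension and smoothness play no role.

The proof uses Stein's method and treats the error as a fixed sample size analogue of a Skorohod integral. Normal approximation for such integrals is studied in [14], and mixed normal limits in [17, 12]. The leave-two-out covariance identity that we use is standard, and it underlies the bounds in [15, 5]. Our main device is a random normalizer that need not concentrate, but whose expected relative change under one more observation is always $O(n^{-1}\log n)$.

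Section 2 states the main results. Section 3 examines their assumptions. Section 4 treats Markov chains with regularly varying stationary distributions, and Section 5 contains the proofs.

We write $\xrightarrow{d}$ and $\xrightarrow{p}$ for convergence in distribution and in probability, and use $O_p$ and $o_p$ as usual. An event holds *with high probability* if its probability tends to 1.

## 2 Main Results

Fix an integer $r\ge0$. For $i\ne j$ let
$$
w_{ij}=m_i(y_{ij}=r)-m_i(y_i=r)
$$
be the change in $w_i$ caused by deleting observation $j$. Our variance estimate is
$$
\hat V_n=\sum_i (w_i-T_{r,n})^2+\sum_{i\ne j}w_{ij}w_{ji}.
$$
We also need the nonnegative statistic
$$
\hat S_n=\sum_i m_i(y_i\le r)^2+\sum_{i\ne j}m_i\big(C_j\cap\{y_{ij}\le r\}\big)\,m_j\big(C_i\cap\{y_{ij}\le r\}\big).
$$
When $r=0$ we have $\hat S_n=\hat V_n+nT_{0,n}^2$. For alphabets,
$$
\hat V_n=(r+1)^2N_{r+1}+(r+1)(r+2)N_{r+2}-nT_{r,n}^2 .
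$$

The whole model may change with $n$, and $n$ may run through any sequence of integers tending to infinity. Set $b_n=\log^2 n$ if $r=0$ and the models are symmetric, and set $b_n=\log^3n$ otherwise.

**Theorem 1.** *Consider any sequence of covering models, and let $M_n$ be positive numbers with $M_n/b_n\to\infty$. Then the sequence*
$$
\left(\frac{n(T_{r,n}-\pi_{r,n})}{\sqrt{M_n+\hat S_n}},\ \frac{\hat V_n}{M_n+\hat S_n}\right)
$$
*is tight. Each of its subsequential limits in distribution has the form $(\sqrt s\,Z,\ s)$, where $s$ takes values in $[0,1]$ and $Z$ is standard normal and independent of $s$.*

*Proof.* See Section 5. □

The numbers $M_n$ can be removed under two conditions that involve only observable quantities.

**Corollary 1.** *Assume that*
$$
\hat V_n/b_n\xrightarrow{p}\infty\qquad\text{and}\qquad \hat S_n=O_p(\hat V_n). \tag{1}
$$
*Then $T_{r,n}/\pi_{r,n}\xrightarrow{p}1$,*
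$$
\frac{n(T_{r,n}-\pi_{r,n})}{\sqrt{\hat V_n}}\xrightarrow{d}N(0,1),
\qquad\text{and}\qquad
\frac{nT_{r,n}}{\sqrt{\hat V_n}}\left(\frac{T_{r,n}-\pi_{r,n}}{\pi_{r,n}}\right)\xrightarrow{d}N(0,1). \tag{2}
$$

*Proof.* See Section 5. □

We single out the missing mass in a symmetric model. Join $i\neq j$ by an edge when $X_i$ and $X_j$ are related, and let $N_k$ be the number of connected components with $k$ vertices.

**Corollary 2.** *Consider any sequence of symmetric models. Assume that $(N_1+2N_2)/\log^2n\xrightarrow{p}\infty$ and that, for some $\epsilon>0$, $N_1\le(1-\epsilon)n$ with high probability. Then*
$$
\frac{N_1}{\sqrt{N_1+2N_2-N_1^2/n}}\left(\frac{N_1/n-\pi_{0,n}}{\pi_{0,n}}\right)\xrightarrow{d}N(0,1).
$$

*Proof.* Here $w_i$ indicates that $\{i\}$ is a component, and $w_{ij}w_{ji}$ indicates that $\{i,j\}$ is a component. Hence $\hat S_n=N_1+2N_2$, and $\hat V_n\ge\epsilon\hat S_n$ with high probability. Now apply Corollary 1. □

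Without (1) we still have a valid confidence interval. Let $z_\delta$ be the $1-\delta/2$ quantile of $N(0,1)$.

**Corollary 3.** *If $M_n/\log^3n\to\infty$ and $\delta\in(0,1)$, then*
$$
\liminf_{n\to\infty}\ \inf\ \Pr\left(|T_{r,n}-\pi_{r,n}|\le \frac{z_\delta}{n}\sqrt{M_n+\hat S_n}\right)\ge1-\delta,
$$
*where the infimum is over all covering models.*

*Proof.* Apply Theorem 1 to a sequence of models that nearly attain the infimum, and use $s\le1$. □

## 3 Discussion

We begin with a way to verify (1) from the size of the missing mass.

**Lemma 1.** *Let $r=0$ and assume that the measure $\tau_nm_1$ is integer valued for some $\tau_n\ge1$. If $\tau_nT_{0,n}\xrightarrow{p}0$ and $n\pi_{0,n}/(\tau_nb_n)\xrightarrow{p}\infty$, then (1) holds. Moreover, $\hat V_n/\hat S_n\xrightarrow{p}1$, and $\hat S_n\ge n\pi_{0,n}/(2\tau_n)$ with high probability.*

*Proof.* Since $w_i\le\tau_nw_i^2$, we have $nT_{0,n}\le\tau_n\hat S_n$. Hence $nT_{0,n}^2=o_p(\hat S_n)$. Choose $M_n$ with $M_n/b_n\to\infty$ and $n\pi_{0,n}/(\tau_nM_n)\xrightarrow{p}\infty$. The tightness in Theorem 1 gives
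$$
n\pi_{0,n}/\tau_n\le \hat S_n+O_p\Big(\sqrt{M_n+\hat S_n}\Big),
$$
and all the claims follow. □

For a fixed model this leads to a tail condition that is much weaker than regular variation with a positive index.

**Proposition 1.** *Let $r=0$ and assume that the model does not depend on $n$, that $\tau m_1$ is integer valued for some $\tau\ge 1$, and that $P(q=0)=0$. If*
$$
\lim_{x\downarrow0}\frac{P(q\le x)}{x\log^3(1/x)}=\infty,
$$
*then (2) holds. For a symmetric model the exponent 3 can be replaced by 2.*

*Proof.* We have $\mathrm E[T_{0,n}]=\int(1-q)^{n-1}\,\mathrm dP\to0$. A letter with $q(a)\le\epsilon/n$ is covered with probability at most $\epsilon$. By Markov's inequality,
$$
\Pr\big(\pi_{0,n}\ge \tfrac12P(q\le\epsilon/n)\big)\ge1-2\epsilon. \tag{3}
$$
Since $\epsilon$ is arbitrary, $n\pi_{0,n}/b_n\xrightarrow{p}\infty$, and Lemma 1 applies. □

**Remark 1.** The order $\log^2n$ in Corollary 2 cannot be lowered, even when the relation is equality. Fix $\gamma>0$ and let $n=\lfloor k\log k\rfloor$. Give mass $\gamma n^{-1}\log^2n$ to a nonatomic distribution, and spread the rest evenly over $k$ letters. Condition on the binomial number of nonatomic observations. By classical occupancy theory [13], the number of missing letters among the $k$ converges to a Poisson variable $Y$ with mean 1. The numbers seen once and twice are asymptotic in probability to $\log n$ and $\frac12\log^2n$. Thus $N_1/\log^2n\xrightarrow{p}\gamma$, while the statistic in Corollary 2 converges to
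$$
(\sqrt\gamma\,Z+1-Y)/\sqrt{1+\gamma},
$$
with $Z$ standard normal and independent of $Y$. This limit is not normal. We do not know whether $\log^2n$ suffices for all covering models.

**Remark 2.** For alphabets we do not improve on the conditions in [21, 4]. In particular, the second condition in (1) fails for $r\ge1$ under regular variation with index 1, although normality holds there by [11]. The contribution of Theorem 1 is that it needs no structure on the measures $m_i$ or the sets $C_i$.

## 4 Regular Variation and Markov Chains

Let $X_1,X_2,\dots$ be an irreducible, positive recurrent Markov chain on a countable alphabet, started at a fixed letter. Let $(p_a)$ be its stationary distribution and let $R$ be the return time to the initial letter. The missing mass is
$$
\pi_n=\sum_ap_a1_{[a\notin\{X_1,\dots,X_n\}]}.
$$
The classical formula can fail here, since rare letters may come in bursts, see [19].

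Cut $X_1,\dots,X_n$ into pieces just before each return to $X_1$. Let $w_i$ be the number of positions in piece $i$ whose letter occurs in no other piece. Let $w_{ij}$ be the number of positions in piece $i$ whose letter occurs in piece $j$ and in no third piece. Define
$$
T_n=\frac1n\sum_iw_i,\qquad S_n=\sum_iw_i^2+\sum_{i\ne j}w_{ij}w_{ji}.
$$
No window length or mixing time enters these definitions.

**Proposition 2.** *Assume that $\mathrm E[R^2]<\infty$ and that there are numbers $\tau_n\ge1$ with*
$$
n\mathrm E\big[R1_{[R>\tau_n]}\big]=o(\tau_n)\qquad\text{and}\qquad \frac{n\pi_n}{\tau_n^2\log^3n}\xrightarrow{p}\infty. \tag{4}
$$
*Then $T_n/\pi_n\xrightarrow{p}1$,*
$$
\frac{n(T_n-\pi_n)}{\sqrt{S_n}}\xrightarrow{d}N(0,1),\qquad\text{and}\qquad
\frac{nT_n}{\sqrt{S_n}}\left(\frac{T_n-\pi_n}{\pi_n}\right)\xrightarrow{d}N(0,1). \tag{5}
$$

*Proof.* See Section 5. □

If $R$ has an exponential moment, then $\tau_n$ can be a multiple of $\log n$. In that case it is enough that $n\pi_n/\log^5n\xrightarrow{p}\infty$.

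Let $\bar\nu(x)$ be the number of letters with $p_a\ge x$. The distribution $(p_a)$ is regularly varying with index $\alpha$ if $x^{\alpha}\bar\nu(x)$ is slowly varying as $x\downarrow0$. In this case we can identify the exact moment condition.

**Theorem 2.** *Let $\alpha\in(0,1]$.*

1. *If $(p_a)$ is regularly varying with index $\alpha$ and $\mathrm E[R^{p}]<\infty$ for some $p>2/\alpha$, then (5) holds.*
2. *There is a chain for which $(p_a)$ is regularly varying with index $\alpha$ and $\mathrm E[R^{2/\alpha}]<\infty$, but $n(T_n-\pi_n)/\sqrt{S_n}$ is not tight.*

*Proof.* See Section 5. □

## 5 Proofs

We first make a reduction and introduce the normalizer. Write $M=M_n$ and $L=(r+5)\log n$, so that $M/L^2\to\infty$. We take $n$ large enough that $M\ge L^2$. The letter $K$ denotes constants that do not depend on $n$ or on the model.

If $q(a)>L/n$, then
$$
\Pr(y_{12}(a)\le r)\le(r+1)n^r(1-L/n)^{n-2-r}\le Kn^{-5}.
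$$
Since $m_i$ is independent of $y_{ij}$ and $y_{ij}\le y_i\le y$, deleting all such letters from $\mathcal A$ changes each of $n\pi_{r,n}$, $nT_{r,n}$, $\hat V_n$ and $\hat S_n$ by $O(n^{-3})$ in mean. In proving Theorem 1 and Corollary 1 we may therefore assume that
$$
q(a)\le L/n\quad\text{for all }a. \tag{6}
$$

A *configuration* is a measurable function $c:\mathcal A\to\{0,1,\dots\}$. Let $\mathcal H$ be the set of functions $f:\{0,1,\dots\}\to[-1,1]$ that vanish above $r$. It contains
$$
u(k)=1_{[k=r]},\qquad d(k)=u(k)-u(k+1),\qquad e(k)=1_{[k\le r]}.
$$
Write $m[f(c);B]=\int_Bf(c(a))\,m(\mathrm da)$, omitting $B$ when $B=\mathcal A$, and put $\bar m_i=m_i-P$. Define three finite measures on $\mathcal A^2$ by
$$
\kappa_0=nP\otimes P,\qquad \kappa_1=n\mathrm E[m_1\otimes m_1],\qquad \kappa_2=n^2\mathrm E\big[m_1(\cdot\cap C_2)\otimes m_2(\cdot\cap C_1)\big],
$$
and let $Q_l(f,c)=\int f(c(a))f(c(a'))\,\kappa_l(\mathrm da,\mathrm da')$. Set
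$$
G(c)=M+Q_1(e,c)+Q_2(e,c),\qquad s(c)=\frac{Q_1(u,c)-Q_0(u,c)+Q_2(d,c)}{G(c)}.
$$
Jensen's inequality gives $0\le Q_0(f,c)\le Q_1(f,c)$. Hence $|Q_l(f,c)|\le G(c)$ for $f\in\mathcal H$, and $|s(c)|\le1$. Finally, the *influence* of a set $B$ is
$$
\rho(c,B)=\frac{(\kappa_0+\kappa_1+\kappa_2)\{(a,a'):\ c(a)\le r,\ c(a')\le r,\ \{a,a'\}\cap B\neq\emptyset\}}{G(c)}.
$$
It is subadditive in $B$.

**Lemma 2.** *For every fixed configuration $c$ we have $\mathrm E[\rho(c,C_1)]\le4L/n$. If $c'\ge c$ and $c'=c$ outside $B$, then, with $\rho=\rho(c,B)$, $\theta\in(0,1]$ and $f\in\mathcal H$,*
$$
0\le1-\frac{G(c')}{G(c)}\le\rho,\qquad 0\le G(c')^{-\theta}-G(c)^{-\theta}\le\rho M^{-\theta},\qquad
\left|\frac{Q_l(f,c')}{G(c')}-\frac{Q_l(f,c)}{G(c)}\right|\le3\rho.
$$

*Proof.* By (6), $C_1$ meets a given pair of letters with probability at most $2L/n$. The three measures give $\{c\le r\}^2$ total mass at most $2G(c)$. This proves the first claim.

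The integrands of $Q_l(f,c)$ and $Q_l(f,c')$ differ only on the set in the definition of $\rho$. This gives the first displayed bound and also $|Q_l(f,c')-Q_l(f,c)|\le2\rho G(c)$. The other two bounds follow from $G(c')\ge M$ and $|Q_l(f,c')|\le G(c')$. □

Let $y^k$ be the count based on the first $k$ observations, and let $y_i^k$ be this count with observation $i$ deleted. Define
$$
W_k(f,B)=\sum_{i=1}^k\bar m_i[f(y_i^k);B],\qquad H(x)=\min(|x|,x^2).
$$
Note that $H(x+x')\le4H(x)+4H(x')$. The next lemma shows that the error restricted to a sparse random set of letters is small, whatever the dependence within that set.

**Lemma 3.** *Let $2\le k\le n$ and $f\in\mathcal H$. Let $B$ be a random set, independent of $\xi_1,\dots,\xi_k$, with $\Pr(a\in B)\le\lambda$ for all $a$. Then*
$$
\mathrm E\,H\Big(W_k(f,B)\big/\sqrt{G(y^k)}\Big)\le K\lambda .
$$

*Proof.* Put $g_i(c)=\bar m_i[f(c);B]/\sqrt{G(c)}$ and $U=\sum_{i\le k}g_i(y_i^k)$. By Lemma 2,
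$$
\mathrm E\left|\frac{W_k(f,B)}{\sqrt{G(y^k)}}-U\right|\le\frac{1}{\sqrt M}\sum_{i\le k}\mathrm E\big[(m_i+P)(B)\,\rho(y_i^k,C_i)\big]\le\frac{8\lambda L}{\sqrt M}\le8\lambda,
$$
where we integrate first over $B$ and then over $\xi_i$. It remains to show that $\mathrm E[U^2]\le K\lambda$.

For a fixed $c$ and $A=\{c\le r\}$ we have $n\mathrm E[g_1(c)^2]\le\mathrm E[\kappa_1((A\cap B)^2)]/G(c)\le\lambda$. So the diagonal terms of $\mathrm E[U^2]$ sum to at most $\lambda$.

For the other terms, let $c$ be the count based on $\xi_3,\dots,\xi_k$, let $A=\{c\le r\}$, and set
$$
D_{12}=g_1(c+1_{C_2})-g_1(c),\qquad D_{21}=g_2(c+1_{C_1})-g_2(c).
$$
Each $g_i$ has mean zero in $\xi_i$ when its argument and $B$ are fixed. Therefore
$$
\mathrm E[g_1(y_1^k)g_2(y_2^k)]=\mathrm E[D_{12}D_{21}].
$$
By Lemma 2, $|D_{12}|\le2(\beta_{12}+\eta_{12})$, where
$$
\beta_{12}=\frac{m_1(A\cap B\cap C_2)}{\sqrt{G(c)}},\qquad \eta_{12}=\frac{P(B\cap C_2)+(m_1+P)(B)\,\rho(c,C_2)}{\sqrt M}.
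$$
The same holds with the indices exchanged. We have
$$
n^2\mathrm E[\beta_{12}\beta_{21}]=\mathrm E\big[\kappa_2((A\cap B)^2)/G(c)\big]\le\lambda.
$$
Next, $\eta_{21}\le(P(C_1)+2\rho(c,C_1))/\sqrt M$. This bound depends only on $c$ and $\xi_1$, and its mean is at most $9L/(n\sqrt M)$. Integrating over $B$ and $\xi_2$ gives
$$
\mathrm E[\beta_{12}+\eta_{12}\mid c,\xi_1]\le10\lambda L/(n\sqrt M).
$$
Hence $n^2\mathrm E[(\beta_{12}+\eta_{12})\eta_{21}]\le90\lambda L^2/M\le90\lambda$. By symmetry, $n^2\mathrm E|D_{12}D_{21}|\le K\lambda$. □

We now show that $Q_1$ and $Q_2$ can be estimated. For $f\in\mathcal H$ let
$$
\hat Q_1(f)=\sum_im_i[f(y_i)]^2,\qquad \hat Q_2(f)=\sum_{i\ne j}m_i[f(y_{ij});C_j]\,m_j[f(y_{ij});C_i].
$$
Then $\hat S_n=\hat Q_1(e)+\hat Q_2(e)$ and $\hat V_n=\hat Q_1(u)-nT_{r,n}^2+\hat Q_2(d)$.

**Lemma 4.** *For $f\in\mathcal H$ and $l\in\{1,2\}$ we have $\hat Q_l(f)-Q_l(f,y)=o_p(G(y))$.*

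*Proof.* For a set $I$ of indices, let $y_I$ be the count with those observations deleted. For $I=\{i\}$ or $I=\{i,j\}$, according to whether $l=1$ or $l=2$, put
$$
h_I(c)=n\,m_i[f(c)]^2\qquad\text{or}\qquad h_I(c)=n^2\,m_i[f(c);C_j]\,m_j[f(c);C_i].
$$
Up to a factor $1+O(1/n)$, $\hat Q_l(f)$ is the average of $h_I(y_I)$ over all $I$ of size $l$. For fixed $c$ and $i\in I$,
$$
\mathrm E[h_I(c)]=Q_l(f,c),\qquad \mathrm E|h_I(c)|\le G(c),\qquad |h_I(c)|\le n^l,\qquad \mathrm E\big[|h_I(c)|\,\big|\,\xi_i\big]\le nL. \tag{7}
$$
Let $\tilde h_I=h_I/G$. The argument for Lemma 2 shows, under its assumptions, that
$$
\mathrm E|\tilde h_I(c')-\tilde h_I(c)|\le3\rho(c,B). \tag{8}
$$
By Lemma 2 and (7),
$$
\mathrm E\left|\frac{h_I(y_I)}{G(y)}-\tilde h_I(y_I)\right|\le\frac1M\sum_{i\in I}\mathrm E\big[|h_I(y_I)|\,\rho(y_I,C_i)\big]\le\frac{8L^2}M\to0.
$$
So it suffices to compare the average of $\tilde h_I(y_I)$ with $Q_l(f,y)/G(y)$.

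Fix $\epsilon\in(0,1)$ and let $k=\lfloor\epsilon n/L\rfloor$. The average over all $I$ is the mean, over sets $J$ of size $k$, of the average over $I\subset J$. By the triangle inequality in $L^1$ and exchangeability, it is enough to treat one such $J$.

By (8), Lemma 2 and the subadditivity of $\rho$, replacing $\tilde h_I(y_I)$ by $\tilde h_I(y_J)$ costs at most $12\epsilon$ in $L^1$. So does replacing $Q_l(f,y)/G(y)$ by $Q_l(f,y_J)/G(y_J)$. Given the observations outside $J$, the average of $\tilde h_I(y_J)$ over $I\subset J$ is a U-statistic with mean $Q_l(f,y_J)/G(y_J)$. By Hoeffding's variance formula and (7), its variance is at most
$$
\frac{4nL}{kM}+\frac{4n^2}{k^2M}\le\frac{KL^2}{\epsilon^2M}\to0.
$$
Letting $\epsilon\downarrow0$ completes the proof. □

*Proof of Theorem 1.* Put $W_k=W_k(u,\mathcal A)$, $Z_n=W_n/\sqrt{G(y)}$ and $s_n=s(y)$.

*Step 1: Reduction.* Lemma 3 with $\lambda=1$ shows that $Z_n$ is tight. We have
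$$
n(T_{r,n}-\pi_{r,n})-W_n=\sum_iP[u(y_i)-u(y)]=(r+1)P(y=r+1)-rP(y=r),
$$
which is bounded. Since $n\pi_{r,n}^2=Q_0(u,y)\le G(y)$, it follows that $nT_{r,n}^2-Q_0(u,y)=O_p(G(y)/\sqrt n)$. Together with Lemma 4, this shows that the pair in the theorem differs from $(Z_n,s_n)$ by $o_p(1)$.

We will prove that, for all $\varphi\in C_c^\infty(\mathbb R)$ and $\chi\in C^1[-1,1]$,
$$
\mathrm E\big[\big(Z_n\varphi(Z_n)-s_n\varphi'(Z_n)\big)\chi(s_n)\big]\to0. \tag{9}
$$
This implies the theorem. Indeed, let $(Z_*,s)$ be a subsequential limit. Applying (9) to a countable dense family of functions $\varphi$ shows that, almost surely, the conditional law $\nu$ of $Z_*$ given $s$ solves $s\nu'+z\nu=0$ in the sense of distributions. For $s<0$ no probability measure solves this equation. For $s\ge0$ the only one is $N(0,s)$.

*Step 2: Increments.* Adding an observation gives
$$
W_k-W_{k-1}=\bar m_k[u(y^{k-1})]-W_{k-1}(d,C_k). \tag{10}
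$$
Let $\Delta_k=(W_k-W_{k-1})/\sqrt{G(y^{k-1})}$ for $k\in\{n-1,n\}$. After this normalization the first term in (10) has second moment at most $1/n$. Lemma 3 applies to the second term with $\lambda=L/n$. Hence
$$
\mathrm E[H(\Delta_k)]\le KL/n. \tag{11}
$$

From now on $K$ may depend on $\varphi$ and $\chi$. Define
$$
F(w,c)=G(c)^{-1/2}\,\varphi\big(w/\sqrt{G(c)}\big)\,\chi(s(c)),
$$
and let $F'$ be its derivative in $w$. With $c$, $c'$ and $\rho$ as in Lemma 2,
$$
|F(w,c')-F(w,c)|\le K\rho/\sqrt M,\qquad |F'(w,c')-F'(w,c)|\le K\rho/M. \tag{12}
$$
For $\rho\ge1/2$ this follows from boundedness. For $\rho<1/2$ it follows from Lemma 2, the bound $\log(G(c)/G(c'))\le2\rho$, and the boundedness of $z\varphi'(z)$ and $z\varphi''(z)$.

*Step 3: Removing one observation.* Write $\zeta=\bar m_n[u(y^{n-1})]$ and $\Phi_k=F'(W_k,y^k)$. Then $|\zeta|\le1$, and $\zeta$ has mean zero given the first $n-1$ observations. By exchangeability,
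$$
\mathrm E[Z_n\varphi(Z_n)\chi(s_n)]=n\mathrm E\big[\zeta\big(F(W_n,y^n)-F(W_{n-1},y^{n-1})\big)\big].
$$
By (12) and Lemma 2, replacing $y^n$ by $y^{n-1}$ on the right changes it by at most $KL/\sqrt M$. Taylor's theorem gives
$$
\big|F(W_n,y^{n-1})-F(W_{n-1},y^{n-1})-(W_n-W_{n-1})\Phi_{n-1}\big|\le KH(\Delta_n)/\sqrt M.
$$
Using (10) and (11), we obtain
$$
\begin{aligned}
\mathrm E[Z_n\varphi(Z_n)\chi(s_n)]={}&\mathrm E\big[\big(Q_1(u,y^{n-1})-Q_0(u,y^{n-1})\big)\Phi_{n-1}\big]\\
&-n\mathrm E\big[\zeta\, W_{n-1}(d,C_n)\Phi_{n-1}\big]+O(L/\sqrt M).
\end{aligned} \tag{13}
$$

*Step 4: Removing a second observation.* Let $c=y^{n-2}$, $A=\{c\le r\}$ and
$$
Y=n\mathrm E\big[\zeta\,\bar m_{n-1}[d(c);C_n]\ \big|\ \xi_1,\dots,\xi_{n-1}\big].
$$
By symmetry in the first $n-1$ observations, the second term in (13) equals
$$
-(n-1)\mathrm E[Y\Phi_{n-2}]-(n-1)\mathrm E[Y(\Phi_{n-1}-\Phi_{n-2})]. \tag{14}
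$$
Now $\zeta=\bar m_n[u(c)]-\bar m_n[d(c);C_{n-1}]$, and the first of these terms contributes zero when we integrate $Y$ over $\xi_{n-1}$. Hence, conditionally on the first $n-2$ observations,
$$
-n\mathrm E[Y]=n^2\mathrm E\big[\bar m_n[d(c);C_{n-1}]\,\bar m_{n-1}[d(c);C_n]\big]=Q_2(d,c)+O(L^2).
$$
Here we expanded the product and used (6) to bound each of the three terms containing $P$ by $L^2$. Since $|\Phi_{n-2}|\le K/G(c)$, the first term in (14) is $\mathrm E[Q_2(d,c)\Phi_{n-2}]+o(1)$.

For the second term in (14), (6) and (12) give
$$
|Y|\le L\,(m_{n-1}+P)(A)\le2L,\qquad
|\Phi_{n-1}-\Phi_{n-2}|\le\frac{K\rho(c,C_{n-1})}M+\frac{K\min(1,|\Delta_{n-1}|)}{G(c)}.
$$
By Lemma 2, (11) and the Cauchy–Schwarz inequality, this term has absolute value at most
$$
\frac{KL^2}M+K\sqrt L\,\Big(n\mathrm E\big[Y^2/G(c)^2\big]\Big)^{1/2}. \tag{15}
$$
Since $n\mathrm E[(m_{n-1}+P)(A)^2\mid c]\le4G(c)$, the last expression is $O(L^2/M+L^{3/2}/\sqrt M)$. It tends to zero when $M/\log^3n\to\infty$.

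In a symmetric model with $r=0$ we can do better. There $\zeta=\bar m_n(A\setminus C_{n-1})$, and
$$
m_n(A\setminus C_{n-1})\,m_{n-1}(A\cap C_n)=0
$$
because the relation is symmetric. The remaining terms give $|Y|\le3LP(A)$. Also $G(c)\ge nP(A)$, because $m_1(A)\in\{0,1\}$. So (15) is $O(L^2/M+L^{3/2}/\sqrt n)$, which tends to zero when $M/\log^2n\to\infty$.

*Step 5: Conclusion.* Each product $Q_l(f,y^k)\Phi_k$ equals
$$
\frac{Q_l(f,y^k)}{G(y^k)}\ \varphi'\Big(W_k\big/\sqrt{G(y^k)}\Big)\ \chi(s(y^k)).
$$
The three factors are bounded. By Lemma 2, (11) and the argument for (12), each changes by $o_p(1)$ as $k$ goes from $n-2$ to $n-1$ to $n$. Thus the right side of (13) is $\mathrm E[s_n\varphi'(Z_n)\chi(s_n)]+o(1)$, which proves (9). □

*Proof of Corollary 1.* Choose $M_n$ with $M_n/b_n\to\infty$ and $\hat V_n/M_n\xrightarrow{p}\infty$. By (1), every limit in Theorem 1 has $s>0$ almost surely. This gives the first convergence in (2).

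Next, write
$$
w_{ij}=m_i[u(y_{ij});C_j]-m_i[u(y_i);C_j].
$$
Both terms lie in $[0,1]$, and the second sums over $j\neq i$ to $rw_i$. Hence $\hat V_n\le(r+1)nT_{r,n}+\hat Q_2(u)$. By (6), $Q_2(u,y)\le Ln\pi_{r,n}$. By Lemma 4 and (1), $G(y)=O_p(\hat V_n)$. Using Lemma 4 again, together with the convergence just proved, we get
$$
(1-o_p(1))\hat V_n\le(r+1+L)\,n\pi_{r,n}.
$$
Since $\hat V_n/L^2\xrightarrow{p}\infty$, it follows that $n\pi_{r,n}/\sqrt{\hat V_n}\xrightarrow{p}\infty$. Thus $T_{r,n}/\pi_{r,n}\xrightarrow{p}1$, and Slutsky's theorem gives the second convergence in (2). □

*Proof of Proposition 2.* The cycles $\omega_1,\omega_2,\dots$ between visits to the initial letter are independent and identically distributed. Let $\omega_i(A)$ be the number of positions of $\omega_i$ with a letter in $A$, let $\mu=\mathrm E[R]$, and let $q_a>0$ be the probability that a cycle contains $a$. The cycle formula for the stationary distribution gives $\mathrm E[\omega_1(\{a\})]=\mu p_a$, so $q_a\le\mu p_a$. By dominated convergence,
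$$
\epsilon_n^2:=\sum_ap_a(1+n^2q_a^2)(1-q_a)^{n/(2\mu)}\to0.
$$
Choose integers $k\le n^{2/3}$ with $k/\sqrt n\to\infty$ and $k\epsilon_n/\sqrt n\to0$, and let $J=\lfloor n/\mu\rfloor-k$. Call the first $J$ cycles *old* and the next $2k$ cycles *new*. By Chebyshev's inequality, with high probability the sample contains all the old cycles and ends within the new ones. By (4), with high probability none of these cycles is longer than $\tau_n$.

Let $U$ be the set of letters absent from the old cycles and let $\pi^\circ=\sum_{a\in U}p_a$. Let $w_i^\circ$, $N^\circ=\sum_iw_i^\circ$ and $S^\circ$ be the statistics computed from the old cycles. Then $\mathrm E[\pi^\circ]\le\epsilon_n^2$ and $\mathrm E[N^\circ]\le n\epsilon_n^2$ for large $n$. Also $\pi^\circ\ge\pi_n$ with high probability.

The old cycles form a covering model, in which $C_i$ is the set of letters of $\omega_i$, and $m_i$ is $\omega_i/\tau_n$ if $\omega_i$ has length at most $\tau_n$ and is zero otherwise. Its missing mass, multiplied by $J\tau_n$, differs from $n\pi^\circ$ by at most
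$$
\mu(k+1)\pi^\circ+n\mathrm E\big[R1_{[R>\tau_n]}\big]=o_p\big(\sqrt{n\pi^\circ}\big).
$$
Lemma 1 and Corollary 1 therefore give
$$
\frac{N^\circ-n\pi^\circ}{\sqrt{S^\circ}}\xrightarrow{d}N(0,1),\qquad \frac{N^\circ}{n\pi^\circ}\xrightarrow{p}1. \tag{16}
$$
Since $N^\circ\le S^\circ$, we also have $n\pi^\circ=O_p(S^\circ)$ and $\tau_n=o_p(\sqrt{S^\circ})$.

It remains to control the new cycles. Let $D_1$ be $n$ times the stationary mass of the letters of $U$ that occur in them. Let $D_2$ be the number of positions counted in $N^\circ$ whose letter occurs in them. Let $D_3$ be the number of their positions with a letter in $U$. Given the old cycles, the Cauchy–Schwarz inequality bounds the means of these three variables by
$$
2k\Big(\pi^\circ\sum_{a\in U}p_an^2q_a^2\Big)^{1/2},\qquad \frac{2k}n\Big(N^\circ\sum_tn^2q_{X_t}^2\Big)^{1/2},\qquad 2k\mu\pi^\circ,
$$
where $t$ runs over the positions counted in $N^\circ$. The two sums have expectations at most $\epsilon_n^2$ and $n\epsilon_n^2$, respectively. By the choice of $k$,
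$$
D_1+D_2+D_3=o_p\big(\sqrt{n\pi^\circ}\big).
$$
Set $w_i^\circ=0$ for $i>J$. With high probability, $0\le n(\pi^\circ-\pi_n)\le D_1$ and $\sum_i|w_i-w_i^\circ|\le D_2+D_3$. Hence $n\pi_n-n\pi^\circ$ and $nT_n-N^\circ$ are $o_p(\sqrt{n\pi^\circ})$, and $\sum_iw_i^2$ changes by $o_p(S^\circ)$.

Finally, consider $\sum_{i\neq j}w_{ij}w_{ji}$. The terms involving a new cycle sum to at most $2\tau_n(D_2+D_3)=o_p(S^\circ)$. The terms involving two old cycles count pairs of positions, and such a pair is lost only if one of its letters occurs in a new cycle. The expected number of letters with $q_a>10\mu n^{-1}\log n$ that occur in exactly two old cycles is at most $J^2n^{-5}\sum_aq_a\to0$. When there are no such letters, the conditional mean of the loss is at most $40\mu kn^{-1}(\log n)S^\circ=o(S^\circ)$. Thus $S_n/S^\circ\xrightarrow{p}1$, and the result follows from (16). □

*Proof of Theorem 2.* For the first part take $\tau_n=n^{1/p}$. Then
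$$
n\mathrm E\big[R1_{[R>\tau_n]}\big]\le\tau_n\mathrm E\big[R^p1_{[R>\tau_n]}\big]=o(\tau_n).
$$
A letter $a$ occurs in the sample with probability at most $n\mu p_a$. As in (3), with probability at least $1-2\mu\epsilon$,
$$
\pi_n\ge\frac12\sum_{p_a\le\epsilon/n}p_a\ge\frac{\epsilon}{4n}\Big(\bar\nu\big(\tfrac{\epsilon}{2n}\big)-\bar\nu\big(\tfrac\epsilon n\big)\Big)=n^{\alpha-1+o(1)}.
$$
Since $2/p<\alpha$, (4) holds and Proposition 2 applies.

For the second part let $v_k=c\,(k\log^2k)^{-1/\alpha}$ for $k\ge2$, with $c$ chosen so that $\sum_kv_k=1$. We will choose integers $n_j$ with $n_{j+1}\ge2n_j$ and
$$
\ell_j:=\lfloor2^{-j}n_j^{\alpha/2}\rfloor\ge1.
$$
The alphabet consists of the initial letter $0$, the letters $k\ge2$, and disjoint paths $\Gamma_j$ of $\ell_j$ further letters. From $0$ the chain moves to $k$ with probability proportional to $v_k$, and to the start of $\Gamma_j$ with probability proportional to $1/n_j$. From $k$ it returns to $0$. It runs through a path deterministically and then returns to $0$.

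An invariant measure gives weight $1+\sum_j1/n_j$ to $0$, weight $v_k$ to $k$, and weight $1/n_j$ to each letter of $\Gamma_j$. Its total mass $\sigma$ is at most 4. The paths contribute $O(x^{-\alpha/2})$ to $\bar\nu(x)$, so the stationary distribution is regularly varying with index $\alpha$. Moreover,
$$
\mathrm E[R^{2/\alpha}]\le2^{2/\alpha}+\sum_j(2\ell_j)^{2/\alpha}/n_j<\infty.
$$

Suppose that $n_1,\dots,n_{j-1}$ have been chosen. Consider the reduced chain that has only the paths $\Gamma_1,\dots,\Gamma_{j-1}$, and denote its missing mass by $\pi_n'$. Its return time is bounded, so the first part applies to it. For this chain $S_n$ is at most a constant times the number of distinct letters seen, whose mean is at most $O(1)+\sum_k\min(1,nv_k)=o(n^\alpha)$. We can therefore choose $n_j$ so large that, at $n=n_j$, the reduced chain satisfies
$$
n|T_n-\pi_n'|\le \ell_j/j,\qquad 0<\sqrt{S_n}\le\ell_j/j,\qquad \pi_n'\le1/4 \tag{17}
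$$
with probability at least $1/2$.

A trajectory of length $n_j$ of the reduced chain retains at least a fraction $(1+2/n_j)^{-n_j}\ge e^{-2}$ of its probability under the full chain. Put $t=\sum_{i\ge j}\ell_i/n_i$. On such a trajectory, passing to the full chain adds $t$ to the invariant weight of the missing letters and at most $2t$ to the total weight. Under (17) this gives
$$
\pi_n-\pi_n'\ge\frac{t(1-2\pi_n')}{\sigma}\ge\frac{\ell_j}{8n_j}.
$$
Hence, for $j>8$ and $n=n_j$, the full chain satisfies $n(T_n-\pi_n)/\sqrt{S_n}\le1-j/8$ with probability at least $e^{-2}/2$. The sequence is not tight. □
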